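\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Convergence Proof for Quantile-Based Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-Based Policy Optimization (QPO) maximizes a quantile of the cumulative reward by coupling a fast quantile estimate with a slow policy update. Jiang, Hu and Peng derived its almost sure convergence to the global optimum from a two-time-scale ODE theorem, two stability lemmas and a boundedness lemma. We give a direct proof that uses none of these. It applies one elementary lemma on real sequences, first to the quantile error and then to the policy error, and it quotes only the convergence of $L^2$-bounded martingales. The proof also shows that the Lipschitz assumption of the original theorem can be dropped.
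\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a policy with a high expected reward may still produce very poor outcomes. Maximizing a quantile of the cumulative reward is one way to control them. The gradient of a quantile depends on the quantile itself, which is unknown and moves with the policy. The QPO algorithm of Jiang, Hu and Peng \cite{jhp22} therefore updates a quantile estimate $q_k$ and a policy parameter $\theta_k$ together, on two time scales. Their main result \cite[Theorem 2]{jhp22} is that this pair converges almost surely to the optimal quantile and the optimal parameter.

The original proof shows that a fast ordinary differential equation (ODE) and a slow projected ODE are globally asymptotically stable. It then bounds $\{q_k\}$ by a case analysis of its excursions. The passage from the ODEs to the random iterates is left to a projected form of Borkar's theorem \cite{borkar}.

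In this paper, we work with the iterates themselves. Let $F(\cdot;\theta)$ be the distribution function of the reward and $Q(\theta)$ its $\alpha$-quantile. Two observations suffice.
\begin{itemize}
\item Since $F(\cdot;\theta)$ is monotone, an error $q_k-Q(\theta_k)$ of size at least $\varepsilon$ is pushed back at a rate bounded away from zero, however large the error is. No preliminary bound on $q_k$ is needed.
\item The policy update is biased by at most a constant times $|F(q_k;\theta_k)-\alpha|$. Once this quantity tends to zero, the usual expansion of $\|\theta_k-\theta^*\|^2$ gives convergence.
\end{itemize}

One word in the original statement has to be corrected. It asks for a strictly \emph{convex} quantile function, but the problem is a maximization, and the proof of \cite[Lemma 2]{jhp22} uses the gradient inequality for strictly \emph{concave} functions. We prove the concave statement. Section \ref{sec:toy} shows that the literal convex statement is false.

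\section{Related Work}

\subsection{Quantile Optimization}
A multi-time-scale method for quantile optimization was developed in \cite{hpzz}. The extended version \cite{jhp23} of \cite{jhp22} keeps the ODE proof of almost sure convergence, and the generalization to distortion risk measures \cite{jhhp} also uses ODEs. The work closest to ours is the mean squared error analysis in \cite[Section 4.3]{jhp23}, which studies the same two errors. It assumes in addition polynomial step sizes, density bounds along the iterates and a uniformly negative definite Hessian. For Markovian observations, \cite{wang} proves that a quantile recursion tracks a moving target, after a separate boundedness lemma.

\subsection{Stochastic Approximation without ODEs}
Arguing along a sample path on which the noise series converges goes back to Blum \cite{blum}. Our Lemma \ref{lem:seq} is a variant of the sequence lemma that Derman and Sacks \cite{ds} used to prove Dvoretzky's theorem \cite{dvoretzky}. We prove it in full but claim no novelty for it. Treating the fast variable first, and then regarding its error as a vanishing bias in the slow recursion, is Borkar's idea \cite{borkar}.

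Vidyasagar \cite{vidyasagar} recently analyzed two-time-scale recursions by martingale methods. That analysis concerns unprojected recursions and requires global exponential stability. It does not cover QPO, whose fast drift $\alpha-F$ is bounded.

We know of no earlier proof of the QPO convergence theorem that avoids the ODE method. Sections \ref{sec:form} and \ref{sec:qpo} recall the problem and the algorithm, and Section \ref{sec:conv} contains the proof. Section \ref{sec:disc} examines the hypotheses, and Section \ref{sec:concl} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:form}

\subsection{Markov Decision Process}
The setting is that of \cite{jhp22}. A policy $\pi(a|s;\theta)$ is indexed by $\theta$ in a compact convex set $\Theta\subset\R^m$, whose diameter we denote by $d$. An episode $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$ has cumulative reward $U=U(\tau)$. Its density and score are
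\[
\Pi(\tau;\theta)=p(s_0)\prod_{t=0}^{T-1}\pi(a_t|s_t;\theta)\,p(s_{t+1}|s_t,a_t),
\qquad
S(\tau;\theta)=\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t|s_t;\theta).
\]
We write $P_\theta$ and $\E_\theta$ for probability and expectation under $\Pi(\cdot;\theta)$.

\subsection{Quantile-based Criterion}\label{sec:crit}
Let $F(r;\theta)=P_\theta(U\le r)$ and $q(\alpha;\theta)=\min\{r:F(r;\theta)\ge\alpha\}$. For a fixed level $\alpha\in(0,1)$, the problem is to maximize $Q(\theta)=q(\alpha;\theta)$ over $\Theta$.

We keep the standing conventions of \cite[Section 3.3]{jhp22}. The function $F(\cdot;\theta)$ has a continuous derivative $f(\cdot;\theta)$, the quantile $Q(\theta)=F^{-1}(\alpha;\theta)$ is the only root of $F(\cdot;\theta)=\alpha$, and\footnote{If $\Theta$ has empty interior, identities between gradients are read along directions $\theta'-\theta$ with $\theta,\theta'\in\Theta$. No other directions are used.}
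\begin{equation}\label{eq:grad}
\nabla Q(\theta)=-\frac{\nabla_\theta F(r;\theta)}{f(r;\theta)}\bigg|_{r=Q(\theta)}.
\end{equation}
This is formula (4) of \cite{jhp22}, and it presupposes $f(Q(\theta);\theta)>0$. Section \ref{sec:pos} derives both the formula and this positivity from the other hypotheses, so they add no assumption.

\section{Quantile-Based Policy Optimization}\label{sec:qpo}

The search direction of QPO and its mean are
\begin{equation}\label{eq:lr}
D(\tau;\theta,r)=-\ind\{U(\tau)\le r\}\,S(\tau;\theta),
\qquad
g(r,\theta):=\E_\theta D(\tau;\theta,r)=-\nabla_\theta F(r;\theta).
\end{equation}
The last equality is the likelihood ratio formula, justified in the next section. Starting from any $q_0\in\R$ and $\theta_0\in\Theta$, the algorithm iterates
\begin{align}
q_{k+1}&=q_k+\beta_k\bigl(\alpha-\ind\{U(\tau^k)\le q_k\}\bigr),\label{eq:q}\\
\theta_{k+1}&=\varphi(\theta_k+\gamma_kD_k),\qquad D_k=D(\tau^k;\theta_k,q_k).\label{eq:theta}
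\end{align}
Given the history $\mathcal F_k=\sigma(q_0,\theta_0,\tau^0,\dots,\tau^{k-1})$, the episode $\tau^k$ has law $P_{\theta_k}$. The map $\varphi$ is the Euclidean projection onto $\Theta$, which is nonexpansive and fixes the points of $\Theta$. These are recursions (5) and (6) of \cite{jhp22}, the subject of its convergence theorem.

\section{Convergence Analysis}\label{sec:conv}

We keep the labels of \cite{jhp22}. Assumption A2 is listed only for comparison and is not used.

\medskip
\noindent\textbf{Assumptions:}

\textbf{A1:} $q(\alpha';\cdot)\in C^1(\Theta)$ for every level $\alpha'\in(0,1)$.

\textbf{A2:} $\nabla_\theta F$ is Lipschitz continuous on $\R\times\Theta$.

\textbf{A3:} $\beta_k,\gamma_k>0$, $\ \sum_k\beta_k=\sum_k\gamma_k=\infty$, $\ \sum_k(\beta_k^2+\gamma_k^2)<\infty$, and $\gamma_k/\beta_k\to0$.

\textbf{A4:} $\sup_{s,a,\theta}\|\nabla_\theta\log\pi(a|s;\theta)\|<\infty$.

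\medskip
By A1, $Q$ is Lipschitz on $\Theta$ with some constant $L$. By A4, there is a constant $B$ with $\|D\|\le\|S\|\le B$, and the mean value theorem for $\log\Pi$ gives
\begin{equation}\label{eq:ratio}
e^{-B\|\theta'-\theta\|}\,\Pi(\tau;\theta)\le\Pi(\tau;\theta')\le e^{B\|\theta'-\theta\|}\,\Pi(\tau;\theta).
\end{equation}
Thus $\|\nabla_\theta\Pi(\tau;\theta')\|\le Be^{Bd}\,\Pi(\tau;\theta)$, and differentiating $F$ under the integral sign yields \eqref{eq:lr}. Integrating \eqref{eq:ratio} over $\{U\le r\}$, and over $\{r<U\le r+\delta\}$ with $\delta\downarrow0$, shows that $F(r;\cdot)$ and $f(r;\cdot)$ obey the same bounds. Both functions are continuous in $r$, so they are jointly continuous.

The following lemma is deterministic.

\begin{lemma}\label{lem:seq}
Let $\lambda_k>0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Suppose that real sequences satisfy
\[
x_{k+1}\le x_k-\lambda_kh_k+w_k,
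\]
where $\{h_k\}$ is bounded and $\sum_kw_k$ converges. Suppose also that for each $\varepsilon>0$ there is $c>0$ such that, for all large $k$, $x_k\ge\varepsilon$ implies $h_k\ge c$. Then $\limsup_kx_k\le0$.
\end{lemma}

\begin{proof}
Put $y_k=x_k+\sum_{j\ge k}w_j$, so that $y_k-x_k\to0$ and $y_{k+1}\le y_k-\lambda_kh_k$. Fix $\varepsilon>0$. For all large $k$ we have $|y_k-x_k|\le\varepsilon$ and $\lambda_k|h_k|\le\varepsilon$, and the two cases $x_k<\varepsilon$ and $x_k\ge\varepsilon$ give
\[
y_{k+1}\le\max\{3\varepsilon,\;y_k-c\lambda_k\}.
\]
Since $\sum_k\lambda_k=\infty$, the sequence $y_k$ eventually enters $(-\infty,3\varepsilon]$ and stays there. Hence $\limsup_kx_k\le3\varepsilon$.
\end{proof}

The only result we quote is the convergence theorem for $L^2$-bounded martingales, in the following form.

\begin{theorem}[\cite{durrett}]\label{th:mart}
Let $\{Z_k\}$ be uniformly bounded real random variables such that $Z_k$ is $\mathcal F_{k+1}$-measurable and $\E[Z_k|\mathcal F_k]=0$. If the constants $\lambda_k$ satisfy $\sum_k\lambda_k^2<\infty$, then $\sum_k\lambda_kZ_k$ converges w.p.1.
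\end{theorem}

We can now prove the main theorem of \cite{jhp22}, without A2.

\begin{theorem}\label{th:main}
Assume A1, A3 and A4, and let $Q$ be strictly concave on $\Theta$, with maximizer $\theta^*$. Then the iterates \eqref{eq:q}--\eqref{eq:theta} satisfy $(q_k,\theta_k)\to(Q(\theta^*),\theta^*)$ w.p.1.
\end{theorem}

\begin{proof}
The variables
\[
\xi_k=F(q_k;\theta_k)-\ind\{U(\tau^k)\le q_k\},
\qquad
\zeta_k=\langle\theta_k-\theta^*,\,D_k-g(q_k,\theta_k)\rangle
\]
are bounded by $1$ and $2dB$, and have mean zero given $\mathcal F_k$. By Theorem \ref{th:mart}, $\sum_k\beta_k\xi_k$ and $\sum_k\gamma_k\zeta_k$ converge w.p.1. Fix a sample path on which they do, and write $\Delta_k=F(q_k;\theta_k)-\alpha$.

\medskip
\noindent\emph{Step 1: the quantile error tends to zero.}
Fix a sign $\nu\in\{1,-1\}$ and let $x_k=\nu\,(q_k-Q(\theta_k))$. Since $|Q(\theta_{k+1})-Q(\theta_k)|\le LB\gamma_k$, recursion \eqref{eq:q} gives
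\[
x_{k+1}\le x_k-\beta_kh_k+\nu\beta_k\xi_k,
\qquad
h_k=\nu\Delta_k-LB\gamma_k/\beta_k .
\]
If $x_k\ge\varepsilon$, the monotonicity of $F(\cdot;\theta_k)$ implies
\[
\nu\Delta_k\;\ge\;\min_{\theta\in\Theta}\,\nu\bigl(F(Q(\theta)+\nu\varepsilon;\theta)-\alpha\bigr)\;>\;0,
\]
the minimum being that of a positive continuous function on a compact set. As $|\Delta_k|\le1$ and $\gamma_k/\beta_k\to0$, Lemma \ref{lem:seq} applies. The two signs together give $q_k-Q(\theta_k)\to0$. Since $F$ is uniformly continuous on compact sets, also $\Delta_k\to0$.

\medskip
\noindent\emph{Step 2: the policy error tends to zero.}
Now let $x_k=\frac12\|\theta_k-\theta^*\|^2$. Since $\varphi$ is nonexpansive, $x_{k+1}\le\frac12\|\theta_k-\theta^*+\gamma_kD_k\|^2$, and so
\[
x_{k+1}\le x_k-\gamma_kh_k+\bigl(\gamma_k\zeta_k+\tfrac12B^2\gamma_k^2\bigr),
\qquad
h_k=\langle\theta^*-\theta_k,\,g(q_k,\theta_k)\rangle .
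\]
Here $|h_k|\le dB$, and the terms in parentheses have a convergent sum. Let $\kappa=\min_\Theta f(Q(\theta);\theta)>0$. By \eqref{eq:grad}, \eqref{eq:lr} and concavity,
\[
\langle\theta^*-\theta,\,g(Q(\theta),\theta)\rangle
=f(Q(\theta);\theta)\,\langle\theta^*-\theta,\nabla Q(\theta)\rangle
\ge\kappa\,\bigl(Q(\theta^*)-Q(\theta)\bigr).
\]
By the definition of $D$,
\[
\|g(r,\theta)-g(Q(\theta),\theta)\|
\le B\,\E_\theta\bigl|\ind\{U\le r\}-\ind\{U\le Q(\theta)\}\bigr|
=B\,|F(r;\theta)-\alpha| .
\]
Therefore
\[
h_k\ge\kappa\,\bigl(Q(\theta^*)-Q(\theta_k)\bigr)-dB\,|\Delta_k| .
\]
The first term is bounded away from zero when $x_k\ge\varepsilon$, because $\Theta$ is compact and $\theta^*$ is the only maximizer of the continuous function $Q$. The second term tends to zero by Step 1. Lemma \ref{lem:seq} gives $\theta_k\to\theta^*$, and Step 1 then gives $q_k\to Q(\theta^*)$.
\end{proof}

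\section{Discussion of the Assumptions}\label{sec:disc}

This section checks that Theorem \ref{th:main} has the full strength of the original result. We first verify the conventions inherited from \cite{jhp22}, and then examine concavity and A2 in an example.

\subsection{Positivity of the Density}\label{sec:pos}

Both the original proof and ours use $f(Q(\theta);\theta)>0$, which \cite{jhp22} leaves implicit in \eqref{eq:grad}. It follows from the explicit hypotheses.

\begin{proposition}\label{prop:pos}
Assume A1, A4 and $F(\cdot;\theta)\in C^1(\R)$ for each $\theta$. If $Q$ is not constant, then $f(Q(\theta);\theta)>0$ and \eqref{eq:grad} holds for every $\theta\in\Theta$.
\end{proposition}

\begin{proof}
We saw after \eqref{eq:ratio} that $F$ is differentiable in $\theta$ and that $f=\partial_rF$ is jointly continuous. Hence $F$ is jointly differentiable. For each level $\alpha'\in(0,1)$, A1 allows us to differentiate the identity $F(q(\alpha';\theta);\theta)=\alpha'$, which gives
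\begin{equation}\label{eq:chain}
\nabla_\theta F(r;\theta)=-f(r;\theta)\,\nabla_\theta q(\alpha';\theta)\qquad\text{at }r=q(\alpha';\theta).
\end{equation}
It remains to prove positivity. Suppose that $f(r;\bar\theta)=0$, where $r=Q(\bar\theta)$. By the definition of the quantile, the event $\{U>r\}$ and all the events $\{r-\delta<U\le r\}$, $\delta>0$, have positive probability under $P_{\bar\theta}$. By \eqref{eq:ratio}, they have positive probability under every $P_\theta$, and also $f(r;\theta)=0$.

Consequently, for each $\theta$ we have $r=q(\alpha';\theta)$ with $\alpha'=F(r;\theta)\in(0,1)$, and \eqref{eq:chain} gives $\nabla_\theta F(r;\theta)=0$. Since $\Theta$ is convex, $F(r;\theta)=F(r;\bar\theta)=\alpha$ for all $\theta$. Thus $\alpha'=\alpha$ and $Q(\theta)=r$ for all $\theta$, a contradiction.
\end{proof}

Positivity also makes $Q(\theta)$ the only root of $F(\cdot;\theta)=\alpha$. A strictly concave $Q$ is constant only when $\Theta$ is a single point. In that case Step 2 is unnecessary, and Step 1 needs only the convention $Q(\theta)=F^{-1}(\alpha;\theta)$ in place of positivity.

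\subsection{Toy Example: Logistic Policy}\label{sec:toy}

Take one state, $T=1$, $\Theta=[0,1]$, and a real action $a$ with reward $U=a$. Let $\ell(x)=1/(1+e^{-x})$ and $\pi(a|s;\theta)=\ell'(a-\mu(\theta))$, where $\mu\in C^1[0,1]$. Then
\[
F(r;\theta)=\ell(r-\mu(\theta)),\qquad
q(\alpha;\theta)=\mu(\theta)+\log\frac{\alpha}{1-\alpha},\qquad
S=\mu'(\theta)\bigl(2\ell(a-\mu(\theta))-1\bigr).
\]
So A1, A4 and the conventions of Section \ref{sec:crit} hold.

For $\mu(\theta)=\theta^2$, A2 holds as well, and $Q$ is strictly convex with unique maximizer $1$. The score vanishes at $\theta=0$, so the algorithm started at $\theta_0=0$ never moves its parameter. The word ``convex'' in \cite[Theorem 2]{jhp22} therefore cannot be taken literally.

For $\mu(\theta)=-\theta^{3/2}$, the quantile is strictly concave, but $\nabla_\theta F(r;\theta)=\frac32\theta^{1/2}\ell'(r+\theta^{3/2})$ is not Lipschitz at $\theta=0$. Theorem \ref{th:main} covers this case although A2 fails.

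\section{Conclusion}\label{sec:concl}

The global convergence of QPO follows from two one-step inequalities and a lemma on real sequences. The argument needs no limiting ODE and no Lipschitz condition on $\nabla_\theta F$, and the boundedness of the quantile estimates comes out as a consequence. Like the original theorem, ours concerns the basic recursions \eqref{eq:q}--\eqref{eq:theta}. We have not treated the density-normalized implementation or the clipped variant QPPO of \cite{jhp22}, whose updates have additional bias.

\end{document}
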